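\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DB}{\mathcal D}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ue}{\mathbf e}
\newcommand{\ind}[1]{\mathbb I[#1]}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\rnwg}{\rho_{\rm nwg}}
\newcommand{\rdis}{\rho_{\rm dis}}
\newcommand{\sn}{\mathfrak s}
\newcommand{\RP}{\mathcal A_{\rm RP}}

\title{The Lazy Threshold Algorithm:\\ Optimal Ratios for Top-$k$ Aggregation with Costly Random Access}
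\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A top-$k$ query over $m$ sorted lists is answered with two operations: sorted access, of cost $1$, and random access, of cost $\gamma$. Fagin, Lotem and Naor proved that the threshold algorithm (TA) is instance optimal among algorithms that make no wild guesses. They asked for which aggregation functions its optimality ratio is best possible, and which ratios can occur. We approach these questions as a search for a verified positive. To every nontrivial monotone function $t$ we attach an integer $P(t)$, and we prove that the optimal ratio is exactly $m+P(t)\gamma$ whenever $\gamma\ge m-1$. A new lazy threshold algorithm attains it. For every $\gamma>0$, the ratio of TA is best possible if and only if $P(t)=m(m-1)$. For databases with distinct grades and continuous $t$, we show that a family of centered star numbers determines the exact slope of the optimal ratio in $\gamma$. When the slope is zero and $\gamma\ge m$, we determine the ratio within a factor of two. For the average and the minimum, our bound of $1.582\,m$ for $\gamma\ge2$ improves the bounds $4m+k$ and $5m$ known for the combined algorithm, which we show is not tight.
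\end{abstract}

\section{Introduction}

Search engines and multimedia databases often rank objects by combining $m$ grades with a monotone function $t$. Each grade is stored in its own sorted list. The system can read the next entry of a list, which is cheap, or look up the grade of a named object, which can be far more expensive. It must decide as it goes how to divide its effort between the two.

Fagin, Lotem and Naor \cite{FLN03} introduced \emph{instance optimality} to study this problem. On every database, an algorithm is compared with the cheapest correct algorithm for that database. Normalize the cost of a sorted access to $1$, and let $\gamma$ be the cost of a random access. They proved that the threshold algorithm (TA) has optimality ratio at most $m+m(m-1)\gamma$ against algorithms that look up only objects they have already seen. They also proved that no deterministic algorithm does better if $t$ is \emph{strict}, that is, if $t$ attains its maximum only at the all-ones vector.

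Many common queries are not strict. Examples are the median and the fuzzy query ``$A$ and ($B$ or $C$)''. For databases with distinct grades, moreover, the known upper and lower bounds differ even for the minimum. Calling an algorithm \emph{tightly instance optimal} if its ratio is best possible, \cite[Section~11]{FLN03} asks:
\begin{quote}
``In the case of no wild guesses, for which aggregation functions is TA tightly instance optimal? What are the possible optimality ratios? For the other cases where we showed instance optimality of one of our algorithms (as shown in Table 1), is the algorithm in question in fact tightly instance optimal?''
\end{quote}
They also ask for tight algorithms where theirs are not tight. We know of no later resolution of these questions.

Our approach comes from work of Dughmi, Haghifam and Kalayci \cite{DHK26} on language-model inference, where cheap samples are traded against costly verification. Their idea is to spend the costly operation only on a \emph{minimal hitting set}, and to match that spending with a batch of cheap operations. Every element of a minimal hitting set has a private witness, so the same set is a \emph{centered star} in which an adversary can hide a positive. One combinatorial quantity therefore gives both the algorithm and the lower bound. We develop this principle for top-$k$ aggregation, where a ``positive'' is an object whose value meets the current upper bound.

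\subsection{Contributions}

We treat two regimes of \cite{FLN03}. In the first, grades are arbitrary and wild guesses are forbidden. In the second, the grades in each list are distinct and all algorithms are allowed. Write $\rnwg$ and $\rdis$ for the optimal deterministic ratios.

\begin{enumerate}[leftmargin=*]
\item \textbf{The optimal ratio without wild guesses.} For every nontrivial monotone $t$ and every $\gamma\ge m-1$, we prove $\rnwg=m+P(t)\gamma$, where $P(t)$ is a sum of $m$ decision-tree depths (Theorem~\ref{thm:lta}). For smaller $\gamma$ the formula holds within a factor of two.

\item \textbf{When TA is tight.} For every $\gamma>0$, TA is tightly instance optimal exactly when $P(t)=m(m-1)$ (Theorem~\ref{thm:ta}). It is tight for the median of three grades. It is not tight for ``$A$ and ($B$ or $C$)''.

\item \textbf{A star-number characterization for distinct grades.} For continuous $t$, the quotient $\rdis/\gamma$ converges as $\gamma\to\infty$ to a combinatorial slope $\sigma(t)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). We list all possible slopes. For strictly monotone functions, the upper bound on the slope drops from $m^2$ to the optimal $(m-2)/2$.

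\item \textbf{Ratios independent of the costs.} For the average and the minimum we prove $m\gamma/(1+\gamma)\le\rdis\le\min\{2m-2,\,1.582\,m\}$ when $\gamma\ge m$. The upper bounds in \cite{FLN03} are $4m+k$ and $5m$, and the lower bound for the minimum is $m/2$. For large $\gamma$, neither TA nor the combined algorithm (CA) of \cite{FLN03} is tight in this regime (Corollary~\ref{cor:nottight}).
\end{enumerate}

\section{Problem Setup}\label{sec:setup}

Fix $m\ge2$, $k\ge1$, and a function $t:[0,1]^m\to\mathbb R$ that is non-decreasing in each argument. A database $\DB$ has $N\ge k$ objects. An object $R$ has grades $(R_1,\dots,R_m)\in[0,1]^m$ and \emph{value} $t(R)$. List $j$ holds all objects in non-increasing order of $R_j$, and the order of ties is part of the database. A correct algorithm outputs $k$ objects such that no other object has a larger value than any of them.

Let $g_j(n)$ be the grade at position $n$ of list $j$, with $g_j(n)=0$ for $n>N$. For $d\in\mathbb N^m$ put $g(d)=(g_1(d_1),\dots,g_m(d_m))$. An object is \emph{within depth $d$} if, for some $j$, it occupies one of the first $d_j$ positions of list $j$. We write $\one$ for the all-ones vector and $\ue_j$ for the $j$th unit vector. Inequalities between vectors hold in every coordinate.

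\subsection{Instance Optimality}

A \emph{sorted access} to list $j$ costs $1$ and returns the next object with its grade, or reports that the list has ended. A \emph{random access} to a pair $(R,j)$ costs $\gamma>0$ and returns $R_j$, but not its position. It is a \emph{wild guess} if no sorted access has yet returned $R$. To \emph{resolve} an object is to obtain all its missing grades by random access.

\begin{definition}
The regime NWG consists of all databases and all correct deterministic algorithms without wild guesses. The regime DIS consists of the databases in which no list repeats a grade, and all deterministic algorithms that are correct on them.

In either regime, $\OPT(\DB)$ is the least cost on $\DB$ of an algorithm of the regime. The \emph{ratio} of an algorithm is the infimum of the numbers $c$ such that its cost is at most $c\,\OPT(\DB)+O(1)$ on every $\DB$. The infima of the ratios in the two regimes are $\rnwg(t,\gamma)$ and $\rdis(t,\gamma)$. An algorithm is \emph{tight} if its ratio is finite and equals this infimum.
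\end{definition}

Here and below, $O(1)$ may depend on $t,m,k,\gamma$, but not on the database. Our results hold whether or not algorithms are told $N$, and whether or not they must report the values of their outputs.

TA reads all lists in parallel and makes $m-1$ random accesses for each entry it reads. It halts at the first depth $n$ at which it has seen $k$ objects of value at least $t(g(n\one))$.

\subsection{Supports and Decision Trees}

For $z\in[0,1]^m$ and $W\subseteq[m]$, let $z^W$ agree with $z$ on $W$ and be zero elsewhere.

\begin{definition}
A set $W$ is a \emph{support} of $z$ if $t(z^W)=t(z)$. The \emph{support number} $r=r(t)$ is the largest size of an inclusion-minimal support of any point. A point $z$ is \emph{proper} if $t(z_j\ue_j)<t(z)$ for every $j$.
\end{definition}

The supports of $z$ are exactly the hitting sets of the family of coordinate sets whose zeroing lowers $t(z)$. If $r\le1$, then for some $j$ the first $k$ objects of list $j$ have value at least $t(g(k\one))$. TA then halts by depth $k$, at bounded cost. We set this trivial case, which includes the maximum, aside.

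\begin{assumption}
Throughout, $r(t)\ge2$. Equivalently, a proper point exists.
\end{assumption}

For a Boolean function $F$ on a product set, $\dep(F)$ is the least number of coordinates that an adaptive procedure must read, in the worst case, to evaluate $F$. A read returns the exact coordinate. Shrinking the factors of the product cannot increase the depth.

\section{Database-Aware Benchmark}\label{sec:benchmark}

We first describe what the cheapest algorithm for a given database must have observed. Every upper bound below charges its accesses to this description. Arguments of this kind go back to \cite{FLN03}, and Appendix~\ref{app:benchmark} proves the version we need.

\begin{theorem}\label{thm:cert}
Fix a regime and a database $\DB$, and let $v$ be the $k$th largest value. There are a vector $d\ge(k+1)\one$, a set $Q$ of pairs $(R,j)$, and a set $Y$ of $k$ objects of value at least $v$, with the following properties.
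\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The number $C:=\sum_jd_j+\gamma|Q|$ is at most $\OPT(\DB)+m(k+1)$.
\item Every $R\notin Y$ satisfies $t(R^+)\le v$, where $R_j^+=R_j$ if $(R,j)\in Q$, and $R_j^+=\max\{R_j,g_j(d_j)\}$ otherwise.
\item In NWG, suppose $\sum_jd_j<N-k$. Then $t(g(d))\le v$. Moreover, either every member of $Y$ is within depth $d$, or $t(g(d))=t(0)$.
\end{enumerate}
\end{theorem}

Part (b) is a hitting condition. If $t(z)>v$, then the benchmark must push each $R\notin Y$ below $z$ in some coordinate of \emph{every} support of $z$. An online algorithm may therefore confine its work to one minimal support.

\section{LTA: Lazy Threshold Algorithm}\label{sec:lta}

Suppose the last grades read form the vector $z$, and list $i$ has just returned a new object. Deciding whether this object meets the bound $t(z)$ can be much cheaper than computing its value. The next definition adds up the cost of this decision over the lists.

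\begin{definition}
Let $\Delta_i(z)$ be the depth of $w\mapsto\ind{t(w)=t(z)}$ on the set $\{w:0\le w\le z,\ w_i=z_i\}$. The \emph{probe number} of $t$ is
\[
P=P(t)=\max_{z\text{ proper}}\ \sum_{i=1}^m\Delta_i(z).
\]
\end{definition}

Lemma~\ref{lem:P} shows that $r(m-1)\le P\le m(m-1)$. In Algorithm~\ref{alg:lta}, evaluating $g$ means making the necessary sorted accesses. All answers are stored, and no access is repeated.

\begin{algorithm}[h]
\caption{LTA: Lazy Threshold Algorithm}\label{alg:lta}
\begin{algorithmic}[1]
\State Read the first $k$ entries of each list, resolve these objects, and mark them \emph{settled}
\State $f\gets k\one$
\Loop\Comment{one phase}
  \State $u\gets t(g(f+\one))$ and $L\gets0$
  \Loop
    \If{$k$ settled objects have value at least $u$} \Return the $k$ best settled objects\EndIf
    \State $z\gets g(f+(L+1)\one)$
    \If{$t(z)<u$} exit the inner loop\EndIf
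    \State $L\gets L+1$\Comment{one step}
    \For{$i=1,\dots,m$}
      \If{position $f_i+L$ of list $i$ holds an unsettled object $R$ not yet tested in this phase}
        \State Test whether $t(R)=u$, using at most $\Delta_i(z)$ random accesses; if so, settle $R$
      \EndIf
    \EndFor
  \EndLoop
  \State $W\gets$ a minimal support of $g(f+L\one)$
  \For{$j\in W$}
    \State Resolve and settle the objects at positions $f_j+1,\dots,f_j+L$ of list $j$
    \State $f_j\gets f_j+L$
  \EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lta}
For every $\gamma>0$, we have $\rnwg(t,\gamma)\ge m+P\gamma$, and LTA is correct with ratio at most $m+2P\gamma$. If $\gamma\ge m-1$, then LTA is tight and
\[
\rnwg(t,\gamma)=m+P(t)\,\gamma .
\]
\end{theorem}

\begin{theorem}\label{thm:ta}
For every $\gamma>0$, TA is tight in NWG if and only if $P(t)=m(m-1)$.
\end{theorem}

\begin{remark}
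Neither theorem assumes continuity. LTA does not use $\gamma$, so one algorithm is tight for all $\gamma\ge m-1$. The proofs are in Appendix~\ref{app:lta}.
\end{remark}

\subsection{Main ideas behind LTA}

A phase works on the hypothesis that the $k$th largest value $v$ equals the current bound $u$. It scans all lists for objects of value $u$, at a cost of at most $m+P\gamma$ per step. If the hypothesis holds, the benchmark must also reach these objects by sorted access, so it pays one unit per step. The lower bound hides a single such object among many candidates, and forces the full price of every step.

The difficulty is a phase that fails after $L$ steps. Its tests say little about lower levels, and resolving all tested objects would cost as much as TA. LTA resolves only the objects in the lists of one minimal support $W$. This takes at most $r(m-1)L\le PL$ random accesses, so a failed phase costs at most twice its scan.

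The benchmark also pays twice. It must read past the scanned segment in some list $j\in W$. It then has to rule out the $L$ objects of that segment, all of which look good in list $j$. To do so it must read past the segment in a second list of $W$, or make a random access for each of them. The two factors of two cancel, which gives the exact ratio.

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} evaluates the probe number for several standard queries. The calculations are in Appendix~\ref{app:examples}. The first row recovers the theorem of \cite{FLN03} for strict functions. The second shows that TA can be tight even when $r=2$.

\begin{table}[h]
\centering
\caption{For $\gamma\ge m-1$ the optimal ratio is $m+P\gamma$. The ratio of TA is $m+m(m-1)\gamma$ in every row.}\label{tab:examples}
\begin{tabular}{lccc}
\toprule
Aggregation function & $r$ & $P$ & Is TA tight?\\
\midrule
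any strict function, such as the minimum or average & $m$ & $m(m-1)$ & yes\\
$j$th largest grade, $2\le j<m$ & $j$ & $m(m-1)$ & yes\\
$\min\{x_1,\dots,x_j\}$, $2\le j<m$ & $j$ & $j(m-1)$ & no\\
$\min\{x_1,\max\{x_2,\dots,x_m\}\}$, $m\ge3$ & $2$ & $\lfloor m^2/4\rfloor+m-1$ & no\\
\bottomrule
\end{tabular}
\end{table}

The last function depends on all its arguments, yet LTA beats the ratio of TA by a factor that approaches four as $m$ grows. For $m=3$ and $\gamma\ge2$, the optimal ratio is $3+4\gamma$, while TA has ratio $3+6\gamma$.

\section{Star-Number View of Distinct Grades}\label{sec:star}

With distinct grades, every sorted access strictly lowers a threshold. For the average this breaks all ties, and a ratio independent of $\gamma$ becomes possible. For $\min\{x_1+x_2,x_3,\dots,x_m\}$ many objects can remain tied, and the ratio is at least $(m-2)\gamma/2$ \cite[Section~9]{FLN03}. To decide which behavior a given function has, we adapt the centered star number of \cite{DHK26}. Our version records both the number $q$ of accesses that expose a candidate and the number $p$ needed to verify it.

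\begin{definition}\label{def:star}
Let $p\ge1$ and $0\le q<m$. A \emph{$(p,q)$-star of size $n$} consists of a set $K\subset[m]$ of size $q$, a level $v$, a vector $y\in(0,1]^{[m]\setminus K}$, and points $x^1,\dots,x^n\in[0,1]^K$, no two of which agree in any coordinate, such that:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $t(x^i,y)\le v$ for every $i$;
\item for every $i$, the function $F_i(w)=\ind{t(x^i,w)\ge v}$ has depth at least $p$ on $\prod_{j\notin K}[0,y_j)$;
\item $t(y_j\ue_j)<v$ for every $j\notin K$.
\end{enumerate}
Let $\sn_{p,q}(t)$ be the supremum of the sizes of such stars, or $0$ if there is none. The \emph{slope} of $t$ is
\[
\sigma=\sigma(t)=\max\{p/q:\ \sn_{p,q}(t)=\infty\},\qquad\text{where }p/0=\infty\text{ and }\max\emptyset=0 .
\]
\end{definition}

When $q=0$ the points are empty tuples and may be repeated, so a single star gives $\sigma=\infty$. The proofs for this section are in Appendix~\ref{app:star}.

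\begin{theorem}\label{thm:lower}
Let $t$ be continuous. Then $\rdis(t,\gamma)\ge\sigma\gamma$ for every $\gamma>0$. In particular, no algorithm is instance optimal if $\sigma=\infty$. Moreover, $\rdis(t,\gamma)\ge r\gamma/(1+\gamma)$ whenever $\gamma\ge r-1$.
\end{theorem}

The next proposition lists the slopes that occur. As in \cite{FLN03}, $t$ is \emph{strictly monotone} if $t(w)<t(y)$ whenever $w_j<y_j$ for all $j$.

\begin{proposition}\label{prop:slopes}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $0<\sigma<\infty$, then $\sigma=p/q$ with $p\ge1$, $q\ge2$ and $p+q\le m$. Hence a finite slope is at most $(m-2)/2$.
\item If $t$ is strictly monotone, then $\sigma<\infty$.
\item If $t$ is strictly increasing in each argument, or is built from the variables by $\min$ and $\max$, then $\sigma=0$.
\item For $p,q$ as in (a), $\min\{x_1+\dots+x_q,\,x_{q+1},\dots,x_{q+p}\}$ has slope $p/q$. The bounded sum $\min\{1,\sum_jx_j\}$ has slope $\infty$.
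\end{enumerate}
\end{proposition}

\subsection{Matching Upper Bound}

Algorithm~\ref{alg:rp} keeps a real counter $c_j$ for each list, and always has list $j$ read to depth $\lceil c_j\rceil$. Let $z=g(\lceil c\rceil)$. The \emph{optimistic vector} $b(R)$ of a seen object consists of its known grades, with $z_j$ in place of each unknown grade. The algorithm probes the object whose optimistic value is highest. It pairs each probe with sorted accesses in the lists that could rule that object out more cheaply. There are two rules for choosing the probe.

\begin{algorithm}[h]
\caption{$\RP$: Rank and Probe}\label{alg:rp}
\begin{algorithmic}[1]
\Require the hitting rule, or the tree rule with a batch-size function $h$
\State Read the first $k$ entries of each list, resolve and settle these objects, and set $c\gets k\one$
\Loop
  \State $u\gets$ the maximum of $t(z)$ and of $t(b(R))$ over all seen, unsettled $R$
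  \If{$k$ settled objects have value at least $u$} \Return the $k$ best settled objects\EndIf
  \If{$t(z)=u$}\Comment{scan round}
    \State $U\gets$ a minimal support of $z$; add $1$ to $c_j$ for each $j\in U$
  \Else
    \State Choose a seen, unsettled $R$ with $t(b(R))=u$, preferring the object of the previous round
    \If{the known coordinates of $R$ support $b(R)$}
      \State Resolve and settle $R$\Comment{settling round}
    \ElsIf{using the hitting rule}\Comment{probe round}
      \State $U\gets$ the unknown coordinates in a minimal support of $b(R)$
      \State For each $j\in U$, access $(R,j)$ and add $\gamma$ to $c_j$
    \Else\Comment{probe round}
      \State $U\gets$ all unknown coordinates of $R$
      \State Make the first read of an optimal decision tree for $\ind{t(R)\ge u}$ on $\prod_{j\in U}[0,z_j]$
      \State Add $h(|U|)$ to $c_j$ for each $j\in U$
    \EndIf
  \EndIf
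\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $t$ be monotone, not necessarily continuous, with $\sigma<\infty$. Put $\lambda=m\mathrm e/(\mathrm e-1)<1.582\,m$. The algorithm $\RP$ is correct, and its ratio in DIS is at most
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sigma\gamma+2m^2\sqrt\gamma$ if $\gamma\ge1$, under the tree rule with $h(s)=\sqrt\gamma$;
\item $\lambda$ if $\sigma=0$ and $\gamma\ge2$, under the tree rule with $h(s)=\gamma/(\lambda-s)$;
\item $2r-2$ if $\sigma=0$ and $\gamma\ge m$, under the hitting rule.
\end{enumerate}
\end{theorem}

For continuous $t$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\lim_{\gamma\to\infty}\frac{\rdis(t,\gamma)}{\gamma}=\sigma(t).
\]
Thus an instance optimal algorithm exists exactly when $\sigma<\infty$. The optimal ratio stays bounded as $\gamma\to\infty$ exactly when $\sigma=0$, and it then lies between $r-1$ and $2(r-1)$ for all $\gamma\ge m$.

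CA \cite[Section~8.2]{FLN03} reads all lists in parallel. Once every $\lfloor\gamma\rfloor$ levels it resolves at most one seen object, and it makes no other random accesses.

\begin{corollary}\label{cor:nottight}
Let $t$ be continuous, and consider the regime DIS.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item TA has ratio at least $m(m-1)\gamma/2$. If $t$ is strictly monotone, TA fails to be tight for all sufficiently large $\gamma$.
\item If $t$ is the minimum or is strictly increasing in each argument, and $\gamma\ge3m$, then CA has ratio greater than $2m-2$ and is not tight.
\end{enumerate}
\end{corollary}

\section{Conclusion and Limitations}

We characterized the aggregation functions for which TA is tight without wild guesses, and found the optimal ratio and a tight algorithm for $\gamma\ge m-1$. For distinct grades, star numbers determine the growth of the optimal ratio.

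Some gaps remain. If $\gamma<m-1$ and $P<m(m-1)$, we know $\rnwg$ only within a factor of two. In DIS our algorithms are optimal to leading order when $\sigma>0$ and within a factor of two when $\sigma=0$, but we do not prove that they are exactly tight. The lower bounds in DIS need continuity, and all our lower bounds concern deterministic algorithms. Finally, we count only access costs. Unlike TA, our algorithms use unbounded buffers, and they need supports and optimal decision trees for $t$.

\appendix

\section{Related Work}

\paragraph{Threshold algorithms.}
The access model is due to Fagin \cite{Fag99}. TA was found independently in \cite{NR99,GBK00,FLN03}. The closest work is \cite{FLN03}, whose Table~1 contains the earlier bounds quoted above, and which already observes that TA is not tight for some functions. Our lower bounds $m+P\gamma$ and $\sigma\gamma$ extend its adversary arguments for strict functions and for $\min\{x_1+x_2,x_3,\dots,x_m\}$. The best position algorithms of \cite{APV11} let a random access return a position as well as a grade, which is a different model.

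\paragraph{Scheduling expensive probes.}
Probing the object with the highest optimistic value is the rule used by CA, by Upper \cite{BGM02} and by MPro \cite{CH02}. Balancing the two kinds of cost is also part of CA, and \cite{Bas06} studies access scheduling for practical systems. Algorithm~\ref{alg:rp} inherits both ideas. Its new elements are the choice of lists, the batch sizes, and the analysis of ties by star numbers.

\paragraph{Stars and hitting sets.}
The star number was introduced for active learning in \cite{HY15}. The use of its centered version and of minimal hitting sets for search with two costs is from \cite{DHK26}. There the candidates are independent samples, and one verifier call gives a label. Here the lists are adversarial, verification is a decision tree, and the level that defines a positive is unknown. We use the ideas of that paper but none of its theorems.

\paragraph{Competitive analysis.}
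Comparing a query strategy with the cheapest certificate is also the subject of \cite{Cha02}. Paying equally for every way of meeting a covering constraint is the local-ratio principle \cite{BE85}. The constant $\mathrm e/(\mathrm e-1)$ arises from a rent-or-buy tradeoff like the one in \cite{KMMO94}.

\section{Appendix of Section~\ref{sec:benchmark}}\label{app:benchmark}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Run an algorithm that has cost $\OPT(\DB)$ on $\DB$. Let $d_j^0$ be its number of sorted accesses to list $j$, let $Q$ be its set of random accesses, and let $Y$ be its output. The least value in $Y$ is $v$. Put $d_j=d_j^0+k+1\ge d_j^0+2$. This gives (a).

For (b), fix $R\notin Y$ and consider any $j$ with $R_j^+>R_j$. Then $(R,j)\notin Q$ and $R$ lies beyond position $d_j$ of list $j$. Move $R$ between positions $d_j^0+1$ and $d_j^0+2$, and give it the average of the two grades there. This grade is at least $g_j(d_j)$, and distinctness is preserved if it held. Do this for all such $j$. The algorithm receives the same answers, so it still outputs $Y$. By correctness the new value of $R$, which is at least $t(R^+)$, is at most $v$.

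For (c), fewer than $N-k$ objects are seen and there are no wild guesses. Hence some $R\notin Y$ is never accessed. It has $R^+\ge g(d)$, so $t(g(d))\le v$. Now suppose that some $R'\in Y$ is not within depth $d$. Then $R'$ is never accessed either. Modify $R$ as above, and move $R'$ to the end of every list with all grades zero. The output is still $Y$, so $t(g(d))\le t(0)$.
\end{proof}

To bound $\OPT(\DB)$ from above, it suffices to exhibit accesses, allowed in the regime, whose answers on $\DB$ prove an output correct. An algorithm can make these accesses first, and scan all lists if it receives different answers.

\section{Appendix of Section~\ref{sec:lta}}\label{app:lta}

\begin{proof}[Proof of Theorem~\ref{thm:lta}]
The lower bound is Lemma~\ref{lem:nwglower}. For the upper bounds, fix a database and take $v,d,Q,Y,C$ from Theorem~\ref{thm:cert}.

\paragraph{Step 1: LTA is correct.}
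Every object within depth $f$ is resolved, and every other object has value at most $u$. The value of every settled object is known. So the returned objects are a correct output.

An object tested at step $L$ from list $i$ is not within depth $f+(L-1)\one$, since it would otherwise be settled or already tested. Hence $R\le z$ and $R_i=z_i$. Also $t(z)=u$, so $\Delta_i(z)$ random accesses suffice for the test.

When a step is executed, fewer than $k$ settled objects have value at least $u$. For each $j$, one of the first $k$ objects of list $j$ therefore has value below $u$, and this object dominates $z_j\ue_j$. Thus \emph{$z$ is proper at every step}, and a step makes at most $P$ random accesses. Since $0$ is not proper, every phase is finite.

Call a phase \emph{failed} if it does not return. A failed phase has $L\ge1$ and $W\neq\emptyset$. By minimality of $W$, we have $g_j(f_j+L)>0$, and so $f_j+L\le N$, for $j\in W$. Hence there are finitely many phases.

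\paragraph{Step 2: The cost of LTA.}
Let $\Lambda$ be the total number of steps in failed phases, and let $L_0$ be the number of steps in the last phase. Each list is read to depth at most $k+\Lambda+L_0+1$. The end of a failed phase makes at most $r(m-1)L\le PL$ random accesses, by Lemma~\ref{lem:P}. The cost is therefore at most
\begin{equation}\label{eq:cost}
(m+2P\gamma)\Lambda+(m+P\gamma)L_0+O(1).
\end{equation}
LTA repeats no access and makes no wild guess, so its cost is also at most $m(N+1)+(m-1)\gamma N$. If $\sum_jd_j\ge N-k$, this is at most $(m+P\gamma)C+O(1)$ and we are done. From now on assume $\sum_jd_j<N-k$, so that Theorem~\ref{thm:cert}(c) applies.

\paragraph{Step 3: The last phase.}
Here $u\le v$, because $k$ objects of value at least $u$ are returned. Put $E=\max\{0,\max_j(d_j-f_j)\}$. We claim that $L_0\le E$. If all of $Y$ is within depth $d$, then all of $Y$ is settled after $E$ steps, and LTA returns. Otherwise $t(g(d))=t(0)$. Step $E+1$ would then have $z\le g(d)$, contradicting that $z$ is proper.

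We charge the last phase to $L_0$ positions of one list $j$, all in the interval $(f_j,d_j]$.

\paragraph{Step 4: The failed phases.}
When the inner loop exits, $t(g(f+(L+1)\one))<u$. Every object of value at least $u$ is then within depth $f+L\one$, and so is settled. Since LTA did not return, $u>v$. Let $\bar z=g(f+L\one)$ and
\[
J=\{j\in W:\ g_j(d_j)<\bar z_j\}.
\]
If $J$ were empty, we would have $t(g(d))\ge t(\bar z^W)=u>v$, which is false. For $j\in J$ we have $d_j>f_j+L$. Charge the phase to positions $f_j+1,\dots,f_j+L$ of every list $j\in J$. Since $f_j$ then moves past these positions, no position is ever charged twice. Hence
\begin{equation}\label{eq:once}
\Lambda+L_0\le\sum_jd_j .
\end{equation}

If $|J|\ge2$, the phase has charged at least $2L$ positions. If $J=\{j\}$, we also charge the $L$ objects at the charged positions. Let $R\notin Y$ be one of them. As $t(R^+)\le v<t(\bar z^W)$, some $i\in W$ has $R_i^+<\bar z_i$. Since $R_j\ge\bar z_j$, we have $i\neq j$, and so $\bar z_i\le g_i(d_i)$. It follows that $(R,i)\in Q$ and that $R$ lies beyond position $d_i$ of list $i$.

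An object is charged at most once through each list, and only through lists $j$ in which it occupies one of the first $d_j$ positions. So a charged object outside $Y$ occurs in $Q$ and is charged at most $m-1$ times. A member of $Y$ is charged at most $m$ times. Therefore
\begin{equation}\label{eq:twice}
2\Lambda+L_0\le\sum_jd_j+(m-1)|Q|+km .
\end{equation}

\paragraph{Step 5: Combining the bounds.}
By \eqref{eq:cost} and \eqref{eq:once}, the cost is at most $(m+2P\gamma)C+O(1)$. If $\gamma\ge m-1$, then \eqref{eq:cost} and \eqref{eq:twice} bound it by
\[
(m+P\gamma)(2\Lambda+L_0)+O(1)\le(m+P\gamma)C+O(1).
\]
Theorem~\ref{thm:cert}(a) completes the proof.
\end{proof}

\begin{lemma}\label{lem:P}
We have $r(m-1)\le P\le m(m-1)$, and $\Delta_i(z)\ge1$ for every proper $z$ and every $i$.
\end{lemma}
\begin{proof}
Clearly $\Delta_i(z)\le m-1$. For proper $z$, the inputs $z$ and $z_i\ue_i$ have different outcomes, so $\Delta_i(z)\ge1$. Now choose a point with a minimal support $W$ of size $r$, and zero its coordinates outside $W$. The resulting point $z$ is proper, because $r\ge2$. Zeroing any one coordinate in $W$ lowers its value. On input $z$, a decision tree for list $i$ must therefore read all of $W\setminus\{i\}$. Hence $P\ge r(r-1)+(m-r)r=r(m-1)$.
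\end{proof}

\begin{lemma}[Stalling]\label{lem:stall}
Let $F$ be a Boolean function on a product set with $\dep(F)\ge p\ge1$. An adversary can answer reads so that the outcome $0$ always remains possible, and the outcome $1$ remains possible while fewer than $p$ reads have been made. Moreover, $F$ has depth at least $p$ on some finite product subset.
\end{lemma}
\begin{proof}
Every coordinate has a value whose substitution lowers the depth by at most one. Otherwise, reading that coordinate first would give a shallower tree. The adversary answers the first $p-1$ reads with such values, so the function remains nonconstant. It then follows a consistent input with outcome $0$.

For the second claim, use induction on $p$. For $p=1$, take a finite product set containing two inputs with different outcomes. For $p\ge2$ and each coordinate $j$, fix a value that leaves depth at least $p-1$, and take a finite product set witnessing this depth. On the smallest product set containing all of these, $F$ is nonconstant and every first read can be answered so as to leave depth at least $p-1$.
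\end{proof}

\begin{lemma}\label{lem:nwglower}
For every $\gamma>0$, $\rnwg(t,\gamma)\ge m+P\gamma$.
\end{lemma}
\begin{proof}
Fix an algorithm, an integer $n$, and a proper $z$ attaining $P$. Put $B=n(m+P\gamma)$, and take an integer $M>B+k$. Every list begins with the same $k-1$ \emph{leaders}, whose grades are all $1$. List $i$ continues with $M$ objects of its \emph{own}, each of grade $z_i$ there. Their grades in the other lists $j$ will be at most $z_j$, and they are placed after the own objects of those lists. An own object \emph{wins} if its value is $t(z)$, and \emph{loses} otherwise.

Answer random accesses to each own object of list $i$ by Lemma~\ref{lem:stall}, with $p=\Delta_i(z)$. Interrupt the run when the algorithm halts, or when its next access would bring the cost to at least $B$. Until then, each list returns only leaders and its own objects.

The algorithm cannot have halted. Its output would contain a non-leader, and some own object would be neither seen nor output. Letting that object win and all other own objects lose would make the output wrong.

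For some $i$, one of the first $n$ own objects of list $i$ has received fewer than $\Delta_i(z)$ random accesses. Otherwise all $mn$ of these objects would have been seen, as $\Delta_i(z)\ge1$ and there are no wild guesses, and the cost would be at least $B$. Let this object win and all other own objects lose. On the resulting database the algorithm pays at least $B$.

Reading $k$ entries of every list shows that no non-leader has value above $t(z)$. Reading list $i$ down to the winner and resolving it then certifies the output. So $\OPT\le n+O(1)$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ta}]
\leavevmode
\paragraph{Step 1: The ratio of TA is $m+m(m-1)\gamma$.}
By Theorem~\ref{thm:cert}(c), TA halts by depth $\max_jd_j$ if $\sum_jd_j<N-k$. It always halts by depth $N$. So it halts by depth $C+k$, which gives the upper bound of \cite{FLN03}.

For the lower bound, use the lists of Lemma~\ref{lem:nwglower}. Give the $n$th own object of list $1$ the grades $z$, and give every other own object of list $i$ the grades $z_i\ue_i$. TA cannot halt before it sees the winner, so it pays at least $(n-1)(m+m(m-1)\gamma)$, while $\OPT\le n+O(1)$.

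By Lemma~\ref{lem:nwglower}, TA is therefore tight if $P=m(m-1)$. It remains to beat TA when $P<m(m-1)$, for every $\gamma>0$.

\paragraph{Step 2: An algorithm that resolves with a delay.}
Let $\theta=1/(1+\min\{1,\gamma\})<1$ and $\tau_n=t(g(n\one))$. Resolve and settle the first $k$ objects of each list. For $n=k+1,k+2,\dots$, put $n'=\max\{k,\lfloor\theta n\rfloor\}<n$ and do the following, never repeating an access.
\begin{itemize}[leftmargin=*]
\item Read position $n$ of every list. If $g(n\one)$ is proper, test each newly seen object for having value $\tau_n$, and settle it if it does.
\item Resolve and settle all objects within depth $n'\one$.
\item If $k$ settled objects have value at least $\tau_{n'+1}$, return the $k$ best settled objects.
\end{itemize}
Unsettled objects have value at most $\tau_{n'+1}$, so the output is correct. The algorithm halts at the latest when $n'\ge N$. By time $n$ it has made at most $m(m-1)n'+P(n-n')$ random accesses. Its cost is then at most $\kappa n+O(1)$, where
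\[
\kappa=m+\gamma\bigl(\theta m(m-1)+(1-\theta)P\bigr)<m+m(m-1)\gamma .
\]
If $\sum_jd_j\ge N-k$, its cost is at most $(m+P\gamma)C+O(1)\le\kappa C+O(1)$, exactly as for LTA. Assume otherwise. We show that it halts by time $n=\lceil C\rceil+k$.

\paragraph{Step 3: The halting time.}
Let $n_0$ be the number of depths $i$ with $\tau_i>v$. If $n_0\ge1$, apply the argument of Step~4 in the proof of Theorem~\ref{thm:lta} with $\bar z=g(n_0\one)$ and $W=[m]$. Either two lists have $d_j>n_0$, or one does and each of its first $n_0$ objects lies in $Y$ or occurs in $Q$. In both cases $n_0/\theta\le C+k$. At time $n$ we thus have $n'\ge n_0$ and $\tau_{n'+1}\le v$.

It suffices to find $k$ settled objects of value at least $v$. If all of $Y$ is settled, we are done. Otherwise an unsettled $R\in Y$ first appears at some depth $i>n'$, and $v\le t(R)\le\tau_i\le v$. If $i\le n$, then $g(i\one)$ is not proper, since $R$ would have passed its test. The first $k$ objects of some list then have value at least $v$. If $i>n$, then $R$ is not within depth $d$. Hence $v\le t(R)\le t(g(d))=t(0)$, and any $k$ settled objects will do.
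\end{proof}

\section{Appendix of Section~\ref{sec:examples}}\label{app:examples}

For strict $t$, the only support of $\one$ is $[m]$. So $r=m$, and Lemma~\ref{lem:P} gives $P=m(m-1)$. In the other rows of Table~\ref{tab:examples}, a point of positive value has minimal supports of sizes $j$, $j$ and $2$, respectively.

For the $j$th largest grade, take $z=\one$. The test from list $i$ asks whether at least $j-1$ of the other $m-1$ grades equal $1$. Answering $1$ to the first $j-2$ reads and $0$ afterwards forces $m-1$ reads. So $P=m(m-1)$.

For $\min\{x_1,\dots,x_j\}$, a test reads only coordinates in $[j]\setminus\{i\}$. So $P\le j(m-1)$, and Lemma~\ref{lem:P} gives equality.

For the last row, $z$ is proper exactly when $u=t(z)>0$. Let $S=\{j\ge2:z_j\ge u\}$ and $s=|S|$; every $s\in[m-1]$ occurs. The test asks whether $w_1\ge u$ and $w_j\ge u$ for some $j\in S$. Thus $\Delta_1=s$, and $\Delta_i=1$ for $i\in S$. For the remaining lists $\Delta_i=s+1$: answer ``at least $u$'' for coordinate $1$ and for the last member of $S$ to be read, and $0$ for the others. The sum is $s(m-s)+m-1$, whose maximum is $\lfloor m^2/4\rfloor+m-1$.

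\section{Appendix of Section~\ref{sec:star}}\label{app:star}

In the constructions below, the \emph{leaders} are $k-1$ objects whose grades are distinct and exceed all other grades in every list. Grades required only to lie in an open interval are chosen so that no list repeats a grade.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: A database from a star.}
Suppose $\sn_{p,q}(t)=\infty$, and fix $n>k$. Take a star of size $n+2m$. At most $2m$ of its points have a coordinate equal to $0$ or $1$, so we may keep $n$ points that have none.

By Lemma~\ref{lem:stall}, each $F_i$ has depth at least $p$ on a finite product set $G_i$. For small $\varepsilon_i>0$, translating $G_i$ by $\varepsilon_i\one$ keeps it below $y$ and preserves the outcomes of $F_i$. The ones are preserved by monotonicity and the zeros by continuity. Choose the $\varepsilon_i$ in turn, avoiding finitely many values each time. We may then assume that all entries of the sets $G_i$ are positive, and that no two of these sets share an entry in any coordinate.

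Choose $\delta>0$ below all these entries and all coordinates of the $x^i$. By (S3) and continuity, we may also require that, for each $j\notin K$, the vector with $y_j$ in coordinate $j$ and $\delta$ elsewhere has value below $v$. Put $B=p\gamma(n-k)$, and take an integer $M>B$. The database contains the leaders and two other kinds of objects.
\begin{itemize}[leftmargin=*]
\item Candidate $i\in[n]$ has grades $x^i$ on $K$. Its other grades form a point of $G_i$, to be chosen by the adversary. It \emph{wins} if its value is $v$.
\item Each list $j\notin K$ has $M$ fillers. Their grades in list $j$ lie below $y_j$ and above the $j$th entries of all the $G_i$. Their other grades lie in $(0,\delta)$.
\end{itemize}
Fillers have value below $v$. Leaders have value at least $v$, since they dominate a winning vector.

\paragraph{Step 2: The bound $\sigma\gamma$.}
Answer random accesses to the candidates outside $K$ by Lemma~\ref{lem:stall}. Interrupt the algorithm when it halts, or when its next access would bring the cost to at least $B$. Until then, the lists outside $K$ return only leaders and fillers. Fewer than $n-k$ candidates have received $p$ random accesses, so more than $k$ can still win.

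The algorithm cannot have halted, since we could make a candidate outside its output the only winner. Complete the database with exactly one winner. The algorithm pays at least $B$ on it.

Now read the lists in $K$ to depth $n+k$ and the others to depth $k$, and resolve the winner. This shows that every non-leader is dominated by some $(x^i,y)$, and so has value at most $v$ by (S1). Hence $\OPT\le qn+O(1)$. Letting $n\to\infty$ gives a ratio of at least $p\gamma/q$, which is infinite if $q=0$.

\paragraph{Step 3: The bound $r\gamma/(1+\gamma)$.}
Suppose an algorithm has cost at most $c\,\OPT+O(1)$, and run it on the database $\DB_{n,M}$ of Lemma~\ref{lem:conj} below. Its cost is bounded independently of $M$. For large $M$ it therefore makes fewer than $M$ sorted accesses, and so makes a random access to every candidate.

Among lists $2,\dots,r$, let $j$ be one that it reads least deeply, say to depth $\ell$. Let $a$ be its number of random accesses to fillers of list $j$. Lower every high grade in list $j$ that it did not observe to a low grade. The run is unchanged, and at most $\ell+a$ high grades remain in list $j$.

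Put $x=\min\{(\ell+a)/n,\gamma\}$. On the new database, $\OPT\le n(1+x)+O(1)$. Since $\gamma\ge r-1$, the algorithm pays at least
\[
\gamma(n+a)+(r-1)\ell\ \ge\ n\bigl(\gamma+(r-1)x\bigr)\ \ge\ \frac{r\gamma}{1+\gamma}\,n(1+x).
\]
The last inequality holds because $(\gamma+(r-1)x)/(1+x)$ is non-increasing on $[0,\gamma]$. Letting $n\to\infty$ gives $c\ge r\gamma/(1+\gamma)$. \qed

\medskip
We now construct $\DB_{n,M}$. After renumbering the lists, there is a point $z$ that vanishes outside $[r]$ and has minimal support $[r]$. For $\delta>0$ and $j\in[r]$, let $z^{[j]}$ be $z$ with coordinate $j$ and all coordinates outside $[r]$ replaced by $\delta$. By continuity, we can choose $\alpha\in(0,1)$ and $0<\delta<\min_{j\le r}\alpha z_j$ so that
\[
\mu:=\max_{j\le r}t(z^{[j]})<t(\alpha z).
\]
Since $t(0)\le\mu$, there is $\beta\in(0,\alpha)$ with $\mu<t(\beta z)<t(\alpha z)$. A grade in a list $j\le r$ is \emph{high} if it lies in $(\alpha z_j,z_j)$. A grade in any list is \emph{low} if it lies in $(0,\delta)$.

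The database $\DB_{n,M}$ contains the leaders, a \emph{target} with grades $\beta z$, and $n$ \emph{candidates} that are high in list $1$ and low elsewhere. For each $j=2,\dots,r$, it also contains $M$ \emph{fillers} that are high in list $j$ and low elsewhere. Candidates and fillers have value at most $\mu$. So the only correct output consists of the leaders and the target.

\begin{lemma}\label{lem:conj}
A correct algorithm that makes fewer than $M$ sorted accesses on $\DB_{n,M}$ makes a random access to every candidate. If high grades in one list $j\in\{2,\dots,r\}$ are made low so that $E\le M$ of them remain, then $\OPT\le n+\min\{E,\gamma n\}+O(1)$, uniformly in $n,M,E$.
\end{lemma}
\begin{proof}
Suppose a candidate receives no random access. Give it high grades in lists $2,\dots,r$, below the high grades of all fillers. The run is unchanged, but the candidate now has value at least $t(\alpha z)$, which exceeds that of the target. This contradicts correctness.

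For the second claim, read list $1$ to depth $n+k+1$ and all other lists to depth $k$, and resolve the target. Every object other than the leaders, the target and the candidates is now known to be dominated by $z^{[1]}$. It remains to show that the candidates have grades below $\delta$ in list $j$. This takes $n$ random accesses, or else $E+k+1$ sorted accesses to list $j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slopes}}

(a) A $(p,q)$-star has $p\le m-q$. It remains to exclude $q=1$. Take a $(p,1)$-star with two points $x^1>x^2$, and put $y'=(x^1,y)$. Then $t(y')\le v$. Since $F_1$ is nonconstant, $t(x^1,0)<v$, so $y'$ satisfies (S3) in all $m$ coordinates. Since $F_2$ is nonconstant, some point strictly below $y'$ has value at least $v$. This is a $(1,0)$-star, so $\sigma=\infty$.

For the other parts, note that (S1) and (S2) give, for each $i$, a vector $w<y$ with
\begin{equation}\label{eq:flat}
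t(x^i,w')=v\qquad\text{for all }w\le w'\le y .
\end{equation}

(b) For $K=\emptyset$, \eqref{eq:flat} contradicts strict monotonicity.

(c) If $t$ is strictly increasing in each argument, \eqref{eq:flat} is impossible. If $t$ is built by $\min$ and $\max$, it always equals one of its arguments. Choose $w'$ in \eqref{eq:flat} with no coordinate equal to $v$. Then a coordinate of $x^i$ equals $v$, so the star has size at most $q$.

(d) Take $K=[q]$, $v=1/2$, $y=\one$, and points $x^i$ with coordinate sum $1/2$. As $q\ge2$, there are arbitrarily many that differ in every coordinate. Each $F_i$ is a conjunction of $p$ conditions on different coordinates, and $t(\ue_j)=0$ for $j\notin K$. So $\sigma\ge p/q$.

Conversely, if $K\supseteq[q]$, then $|K|\ge q$ and every depth is at most $p$. If $K\not\supseteq[q]$, consider a term of the minimum that equals $v$ at $(x^i,y)$. By \eqref{eq:flat}, it involves only coordinates in $K$, so it is a single coordinate of $x^i$. Such a star has size at most $|K|$. Hence $\sigma=p/q$.

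For the bounded sum, $K=\emptyset$, $v=1$ and $y=0.9\cdot\one$ form a $(1,0)$-star. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a database with distinct grades, and take $v,d,Q,Y,C$ from Theorem~\ref{thm:cert}.

\paragraph{Step 1: Basic properties.}
The bound $u$ never increases, and no unsettled object has value above it. So the output is correct. A settling round settles an object of value $u$, so there are at most $k$ such rounds, of total cost $O(1)$.

In every executed round $u\ge v$. Otherwise all of $Y$ would be settled and the algorithm would have returned. As for LTA, the first $k$ objects of list $j$ also give
\begin{equation}\label{eq:proper}
t(g_j(k)\ue_j)<u\qquad\text{for every }j .
\end{equation}
In scan and probe rounds, $U\ne\emptyset$ and $\lceil c_j\rceil\le N$ for $j\in U$. In a scan round this holds because $u>t(0)$ and $z_j>0$ on a minimal support. In a probe round it holds because the known coordinates are not a support and list $j$ has not yet returned $R$. Every probe round reveals a new grade, so each object has fewer than $m$ probe rounds. Hence the algorithm terminates, with $c_j\le N+O(1)$.

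Define the cost of a round as the cost of its random accesses plus the sum of its counter increments. The true total cost exceeds the sum of these costs by at most $O(1)$.

\paragraph{Step 2: A benchmark that probes almost every object.}
Call an object \emph{ordinary} if it is not in $Y$, has no zero grade, and is not within depth $k\one$. By distinctness, all but $O(1)$ objects are ordinary.

Suppose every ordinary object occurs in $Q$. Then $C\ge\gamma N-O(1)$. The tree rule costs at most $(m+(m-1)\gamma)N+O(1)\le(m/\gamma+m-1)C+O(1)$, which is within the bounds (a) and (b). Under the hitting rule, the random accesses of a probe round cost as much as its increments. The total is then at most $2mN+O(1)\le2C+O(1)$ for $\gamma\ge m$, which is within (c).

We may therefore assume that some ordinary object $R^\circ$ does not occur in $Q$. The vector $y^\circ=(R^\circ)^+$ satisfies
\begin{equation}\label{eq:ycirc}
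y^\circ>0,\qquad g(d)\le y^\circ\le g(k\one),\qquad t(y^\circ)\le v .
\end{equation}

\paragraph{Step 3: Three kinds of rounds.}
A scan or probe round is \emph{shallow} if it starts with $c_j\le d_j$ for some $j\in U$. Assign each shallow round to one such list. The increments that shallow rounds make to their assigned counters sum to at most $\sum_jd_j+O(1)$.

A probe round on $R$ that is not shallow is \emph{covered} if $R\in Y$, or if $(R,j)\in Q$ for some $j\in U$. All other scan and probe rounds are \emph{tied}. In a round that is not shallow, every $j\in U$ has $d_j<\lceil c_j\rceil\le N$. By distinctness,
\begin{equation}\label{eq:deep}
z_j<g_j(d_j)\qquad\text{for all }j\in U .
\end{equation}

No scan round is tied. Indeed, in a tied scan round \eqref{eq:ycirc} and \eqref{eq:deep} give $z^U<y^\circ$. So $v\le u=t(z^U)\le t(y^\circ)\le v$. By \eqref{eq:proper} and \eqref{eq:ycirc}, the level $v$ and the vector $y^\circ$ then form a $(1,0)$-star, contradicting $\sigma<\infty$.

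\paragraph{Step 4: Tied objects form stars.}
Let $R$ have a tied round. Let $K=K(R)$ be the set of $j$ such that $(R,j)\in Q$ or $R$ occupies one of the first $d_j$ positions of list $j$. Then $U\cap K=\emptyset$. For $j\notin K$, distinctness gives $R_j<g_j(d_j)$. The vector $R^+$ equals $R$ on $K$ and $g(d)$ elsewhere. Writing $R_K$ for the restriction of $R$ to $K$, define
\[
F_R(w)=\ind{t(R_K,w)\ge v}\qquad\text{on }\prod_{j\notin K}[0,g_j(d_j)).
\]
Put $w_j=z_j$ for $j\in U$, and $w_j=R_j$ for the other $j\notin K$. By \eqref{eq:deep}, $w$ is in the domain of $F_R$. The vector $(R_K,w)$ agrees with $b(R)$ on $U$ and on the known coordinates. Under either rule, these coordinates together support $b(R)$. Hence
\[
v\le u\le t(R_K,w)\le t(R^+)\le v .
\]
So $u=v$ in every tied round, and $F_R$ is not identically zero.

Fix $K$ and an integer $p>\sigma|K|$. Consider the objects $R$ that have a tied round and satisfy $K(R)=K$ and $\dep(F_R)=p$. Their points $R_K$ form a $(p,|K|)$-star at level $v$, with $y_j=g_j(d_j)$. Indeed, the points differ in every coordinate by distinctness, (S1) is Theorem~\ref{thm:cert}(b), and (S3) follows from \eqref{eq:proper}. Their number is at most $\sn_{p,|K|}(t)$, which is finite by the definition of $\sigma$. Only finitely many pairs $(K,p)$ can occur. We conclude that
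\begin{equation}\label{eq:depth}
\dep(F_R)\le\sigma|K(R)|\quad\text{for all but $O(1)$ objects that have a tied round.}
\end{equation}

\paragraph{Step 5: The tree rule.}
In the first tied round on $R$, the function being evaluated is a restriction of $F_R$. From then on $u=v$, the function is only restricted further, and each probe of $R$ lowers its depth. Probe rounds occur only while the function is nonconstant. So $R$ has at most $\dep(F_R)$ tied rounds. For $\gamma\ge1$ we have $\sum_R|K(R)|\le\sum_jd_j+|Q|\le C$. By \eqref{eq:depth}, there are at most $\sigma C+O(1)$ tied rounds.

For (a), a probe round costs at most $\gamma+m\sqrt\gamma$, and a scan round costs at most $m$. The three kinds of rounds cost at most the following amounts, up to additive constants:
\[
\text{shallow: }(\sqrt\gamma+m)\sum_jd_j,\qquad
\text{covered: }m|Q|(\gamma+m\sqrt\gamma),\qquad
\text{tied: }\sigma(\gamma+m\sqrt\gamma)C .
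\]
The first two sum to at most $(m^2+m)\sqrt\gamma\,C$. Since $\sigma\le m-1$, the total is at most $(\sigma\gamma+2m^2\sqrt\gamma)C+O(1)$.

For (b), there are $O(1)$ tied rounds. A probe round with $|U|=s$ costs $\gamma+sh(s)=\lambda h(s)$, and a scan round costs at most $m\le\lambda$. So the shallow rounds cost at most $\lambda\sum_jd_j+O(1)$. The value of $s$ strictly decreases over the probe rounds on one object. These rounds together cost at most
\[
\lambda\gamma\sum_{s=1}^{m-1}\frac1{\lambda-s}\le\lambda\gamma\int_0^m\frac{\mathrm ds}{\lambda-s}=\lambda\gamma\ln\frac{\lambda}{\lambda-m}=\lambda\gamma .
\]
Hence the covered rounds cost at most $\lambda\gamma(|Q|+k)$, and the total is at most $\lambda C+O(1)$.

\paragraph{Step 6: The hitting rule.}
In a probe round $t(b(R))>t(z)$. Every support of $b(R)$ thus contains a coordinate in which $b(R)$ exceeds $z$, and such a coordinate is known. So $|U|\le r-1$, and the round costs at most $(2r-2)\gamma$. A scan round costs at most $r\le2r-2$. The shallow rounds therefore cost at most $(2r-2)\sum_jd_j+O(1)$.

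Each covered round reads a new pair of $Q$ or a new grade of a member of $Y$. So the covered rounds cost at most $(2r-2)\gamma|Q|+O(1)$.

Finally, $\sigma=0$. By \eqref{eq:depth}, all but $O(1)$ objects with a tied round have $F_R$ constant, hence identically one. Such an object has value $v=u$. It remains a maximizer while $t(z)$ stays below $u$, so the algorithm keeps choosing it until it is settled. There are at most $k$ settling rounds, so $O(1)$ objects have tied rounds, and these rounds cost $O(1)$. The total is at most $(2r-2)C+O(1)$, which proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:nottight}}

(a) Use the leaders, the target, and the high and low grades defined before Lemma~\ref{lem:conj}. Give each of the $m$ lists $n$ objects of its own, placed directly after the leaders. In a list $j\le r$ its own objects are high. In a list $j>r$ they have the largest low grades. All their other grades are low.

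While TA reads these entries, its threshold is at least $t(\alpha z)$, a value that only the leaders reach. So TA pays at least $nm(m-1)\gamma$. Reading lists $1$ and $2$ to depth $n+k+1$ and the other lists to depth $k$, and resolving the target, shows that every other non-leader is dominated by $z^{[1]}$ or $z^{[2]}$. Hence $\OPT\le2n+O(1)$, and TA has ratio at least $m(m-1)\gamma/2$.

For strictly monotone $t$, Proposition~\ref{prop:slopes} and Theorem~\ref{thm:upper}(a) give $\rdis\le(m-2)\gamma/2+2m^2\sqrt\gamma$. This is smaller for all sufficiently large $\gamma$.

(b) Here $r=m$ and $\sigma=0$. Put $B=n(m\lfloor\gamma\rfloor+(m-1)\gamma)$, and run CA on $\DB_{n,M}$ with $M>B$. If it makes at least $M$ sorted accesses, it pays more than $B$. Otherwise, by Lemma~\ref{lem:conj}, it resolves all $n$ candidates. Each has $m-1$ missing grades, and each resolution follows $m\lfloor\gamma\rfloor$ new sorted accesses. So CA again pays at least $B$.

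Since $\OPT\le(1+\gamma)n+O(1)$, the ratio of CA is at least
\[
\frac{m\lfloor\gamma\rfloor+(m-1)\gamma}{1+\gamma}\ \ge\ \frac{(2m-1)\gamma-m}{1+\gamma}\ >\ 2m-2
\]
for $\gamma\ge3m$. Theorem~\ref{thm:upper}(c) gives $\rdis\le2m-2$. \qed

\end{document}
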